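# Sharp Minimax Deconvolution on the Sphere without Ellipticity

Claude

*Autonomous unpublished manuscript*

We study the recovery of a function on the two-sphere from $M$ samples of its image under a Fourier multiplication operator, perturbed by Gaussian white noise. The function lies in a Sobolev ball of order $s>0$ and is orthogonal to the nullspace. Assuming only that the samples are bounded functionals on the Sobolev space, we determine the minimax risk up to a factor $1+o(1)$. A mollifier estimator at suitable nodes is asymptotically optimal among all estimators and all, even sequential, choices of nodes. This extends a theorem of Hielscher and Quellmalz, and we give a necessary and sufficient condition for their asymptotic formula. For means over circles (with $s>1/2$) and integrals over caps of radius $\theta$, the risk is asymptotic to a constant times a power of $M$ if and only if $\theta/\pi$ is rational. For almost every $\theta$, the constant is replaced by an explicit function on a space of shifted planar lattices. Its values have a nondegenerate limit law when $\theta$ is random with a density.

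*Math Subject Classifications.* 62G05, 62C20, 44A12, 45Q05, 11K60.

*Keywords and Phrases.* Spherical deconvolution, mollifiers, Pinsker constant, spherical means, small denominators.

## 1 Introduction

Many transforms of integral geometry on the sphere $\mathbb S^2$ multiply the spherical harmonics of degree $n$ by a number $\hat{\mathcal M}(n)$, called the symbol. Basic examples are the mean over circles and the integral over caps of radius $\theta\in(0,\pi)$,

$$
\mathcal T^0_\theta f(\boldsymbol\xi)=\frac1{2\pi\sin\theta}\int_{\boldsymbol\xi\cdot\boldsymbol\eta=\cos\theta}f(\boldsymbol\eta)\,\mathrm d\boldsymbol\eta,\qquad
\mathcal T^1_\theta f(\boldsymbol\xi)=\frac1{2\pi}\int_{\boldsymbol\xi\cdot\boldsymbol\eta\ge\cos\theta}f(\boldsymbol\eta)\,\mathrm d\boldsymbol\eta. \tag{1.1}
$$

For $\theta=\pi/2$ these are the Funk–Radon transform and the hemispherical transform. Given such an operator $\mathcal M$, we want to estimate a function with $\|f\|_{H^s}\le S$ from the data

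$$
g_m=\mathcal Mf(\boldsymbol\xi_m)+\varepsilon_m,\qquad m=1,\dots,M, \tag{1.2}
$$

where the errors form a white noise with variance $\sigma^2$.

Hielscher and Quellmalz [10, Theorem 3.10] minimized the maximal mean integrated squared error over the mollifier estimators built on a spherical design. They found the asymptotic value

$$
\mathcal P_M(\beta,\alpha^2)=C_2\left(\frac{4\pi\sigma^2C_1}{\alpha^2M}\right)^{\frac s{s+\beta+1}}S^{\frac{2\beta+2}{s+\beta+1}}, \tag{1.3}
$$

where

$$
C_1=\frac{s^2}{(\beta+1)(s+\beta+1)(s+2\beta+2)},\qquad
C_2=\Big(\frac s{\beta+1}\Big)^{\frac{\beta+1}{s+\beta+1}}+\Big(\frac{\beta+1}s\Big)^{\frac s{s+\beta+1}}.
$$

Their theorem requires the ellipticity condition $(n+\frac12)^\beta|\hat{\mathcal M}(n)|\to\alpha>0$ with $\beta>0$, and the smoothness $s>\frac12(1-\beta+\sqrt{\beta^2+2\beta+5})$. A variant for even degrees covers the Funk–Radon transform. The operators (1.1) with $\theta\neq\pi/2$ are excluded, because their symbols oscillate.

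We remove both conditions. The only remaining assumption is that the samples in (1.2) are bounded functionals on $H^s$. For Gaussian noise and $f$ orthogonal to the nullspace, we show that the mollifiers of [10], used at suitable nodes, are asymptotically optimal among all estimators and all sequential choices of nodes. We also show that the minimax risk is asymptotic to (1.3) if and only if

$$
\sum_{n+\frac12<T,\ \hat{\mathcal M}(n)\ne0}\frac{2n+1}{\hat{\mathcal M}(n)^2}=(1+o(1))\,\frac{T^{2\beta+2}}{(\beta+1)\alpha^2},\qquad T\to\infty. \tag{1.4}
$$

For the operators (1.1), the risk depends on the arithmetic of the radius. For circles and $s>1/2$ we obtain the following.

- If $\theta/\pi=p/q$ in lowest terms, the risk is asymptotic to an explicit multiple of $M^{-s/(s+5/2)}$ for $q=6,10,14,\dots$, and of $M^{-s/(s+3/2)}$ for all other $q$.
- If $\theta/\pi$ is irrational, the risk is not asymptotic to a multiple of any power of $M$.
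- For almost every $\theta$, the risk is asymptotic to $M^{-s/(s+2)}$ times an explicit fluctuating factor. This factor has a limit law if $\theta$ is random with a density. For quadratic irrationals $\theta/\pi$ that satisfy a non-resonance condition, the formula holds too, and the factor is asymptotically periodic in $\log M$.

For caps the same is true for all $s>0$, with the denominators of the exponents increased by one.

The shape of the optimal filter, and its optimality among nonlinear estimators in the Gaussian sequence model, are due to Pinsker [17]. Klemelä [13] treated the continuous white noise model on the sphere. Kroll [14] proved that regression on spherical designs is asymptotically equivalent to that model over Sobolev balls of order greater than one. For symbols with sufficient power decay, our general risk formula is what these results lead one to expect, but our proof needs no such decay. Allard [2] relates the risk of the direct sequence problem to averages of a counting function, in the spirit of (1.4). Sequential sampling in univariate regression is considered by Efromovich [7], and error bounds for spherical deconvolution from Marcinkiewicz–Zygmund samples are given in [1].

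Rubin [19] recognized the inversion of (1.1) as a problem of small denominators and studied it in Sobolev spaces for rational and irrational $\theta/\pi$; see also Han and Rahimi [9]. The closest statistical work is that of Johnstone and Raimondo [11] on boxcar deconvolution on the circle. They showed that the oscillation raises the degree of ill-posedness over ellipsoids by $1/2$. Their bounds match up to constants for badly approximable widths and up to logarithms for almost all widths, whereas we obtain asymptotic equalities. Our limit law follows the lattice approach to singular ergodic sums described by Dolgopyat and Fayad [6]; see also Sinai and Ulcigrai [20].

Section 2 collects the tools from analysis on the sphere. Section 3 contains the lower and upper bounds, which are combined in the main Theorem 3.6, and the criterion (1.4), which is Theorem 3.7. Circles and caps are treated in Section 4.

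## 2 Analysis on the Sphere

All functions are real-valued. We write $a\simeq b$ if $a/b\to1$, and $a\lesssim b$ if $a\le Cb$ with a constant that depends only on the fixed data of the problem. For a degree $n\ge0$ we always abbreviate $\nu=n+\frac12$.

### 2.1 Spherical Harmonics

Let $Y_n^k$, $|k|\le n$, be a real orthonormal basis of spherical harmonics with respect to the surface measure. The Fourier coefficients of $f$ are denoted by $\hat f(n,k)$, and $\|f\|_{H^s}^2=\sum_{n,k}\nu^{2s}\hat f(n,k)^2$. The Legendre polynomials $P_n$ satisfy the addition theorem

$$
\sum_{k=-n}^nY_n^k(\boldsymbol\xi)Y_n^k(\boldsymbol\eta)=\frac{2n+1}{4\pi}P_n(\boldsymbol\xi\cdot\boldsymbol\eta). \tag{2.1}
$$

Since $|P_n|\le P_n(1)=1$ and $|P_n'|\le n(n+1)/2$ on $[-1,1]$, we have

$$
0\le1-P_n(\boldsymbol\xi\cdot\boldsymbol\eta)\le\min\{2,\ \nu^2|\boldsymbol\xi-\boldsymbol\eta|^2/4\}. \tag{2.2}
$$

For $\psi=\sum_n\frac{2n+1}{4\pi}\hat\psi(n)P_n$, the convolution $\psi\star f(\boldsymbol\xi)=\int_{\mathbb S^2}\psi(\boldsymbol\xi\cdot\boldsymbol\eta)f(\boldsymbol\eta)\,\mathrm d\boldsymbol\eta$ has the Fourier coefficients $\hat\psi(n)\hat f(n,k)$.

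### 2.2 Fourier multiplication operators

Let $\hat{\mathcal M}(n)$ be a real sequence with nonempty support $\mathcal N=\{n:\hat{\mathcal M}(n)\ne0\}$, and let $\mathcal MY_n^k=\hat{\mathcal M}(n)Y_n^k$. By (2.1), the functional $f\mapsto\mathcal Mf(\boldsymbol\xi)$ extends continuously from the polynomials to $H^s$ if and only if

$$
\Lambda:=\sum_{n=0}^\infty(2n+1)\lambda_n<\infty,\qquad\text{where }\lambda_n=\hat{\mathcal M}(n)^2\nu^{-2s}. \tag{2.3}
$$

In this case $\mathcal Mf(\boldsymbol\xi)=\langle f,k_{\boldsymbol\xi}\rangle_{H^s}$ with $k_{\boldsymbol\xi}=\sum_{n,k}\hat{\mathcal M}(n)\nu^{-2s}Y_n^k(\boldsymbol\xi)Y_n^k$, and

$$
\langle k_{\boldsymbol\xi},k_{\boldsymbol\eta}\rangle_{H^s}=K(\boldsymbol\xi\cdot\boldsymbol\eta),\qquad K=\sum_n\frac{2n+1}{4\pi}\lambda_nP_n. \tag{2.4}
$$

For the operators (1.1) we need two terms of the classical expansion of the symbol, cf. [19].

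**Lemma 2.1.** *Let $\ell\in\{0,1\}$ and $\theta\in(0,\pi)$. Put*

$$
x=\frac\theta\pi,\quad y=\frac{1-2\ell}4,\quad c=\frac{(4\ell^2-1)\cot\theta}{8\pi},\quad\beta=\ell+\frac12,\quad\alpha=\sqrt{\frac2\pi}\,(\sin\theta)^{\ell-\frac12},
$$

*and $\phi_n=\nu x+y+c/\nu$. Then, for $n\to\infty$,*

$$
\hat{\mathcal T}^\ell_\theta(n)=\alpha\nu^{-\beta}\Big(\big(1+\mathcal O(\nu^{-1})\big)\sin\pi\phi_n+\mathcal O(\nu^{-2})\Big).
$$

*Proof.* The Funk–Hecke formula and Legendre's differential equation express the symbols, for $n\ge1$, by Gegenbauer polynomials:

$$
\hat{\mathcal T}^0_\theta(n)=C_n^{(1/2)}(\cos\theta),\qquad
\hat{\mathcal T}^1_\theta(n)=\int_{\cos\theta}^1P_n(t)\,\mathrm dt=\frac{\sin^2\theta}{n(n+1)}C^{(3/2)}_{n-1}(\cos\theta). \tag{2.5}
$$

With $j=n-\ell$ and $\omega=\nu\theta-\beta\pi/2$, Darboux's formula [21, Section 8.21] states that

$$
C_j^{(\beta)}(\cos\theta)=\frac{2\binom{j+\beta-1}{j}}{(2\sin\theta)^\beta}\left(\cos\omega+\frac{\beta(1-\beta)}{\nu-1}\,\frac{\sin(\omega-\theta)}{2\sin\theta}+\mathcal O(\nu^{-2})\right).
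$$

The bracket equals

$$
\big(1+\mathcal O(\nu^{-1})\big)\cos\omega-\frac{\pi c}\nu\sin\omega+\mathcal O(\nu^{-2})=\big(1+\mathcal O(\nu^{-1})\big)\cos\Big(\omega+\frac{\pi c}\nu\Big)+\mathcal O(\nu^{-2}),
$$

and the last cosine is $\sin\pi\phi_n$. It remains to insert $\binom{j+\beta-1}j=\nu^{\beta-1}(1+\mathcal O(\nu^{-1}))/\Gamma(\beta)$. ∎

### 2.3 Partitions and Hyperinterpolation

Our nodes will come from equal-area partitions or from spherical designs. Recall that $\boldsymbol\xi_1,\dots,\boldsymbol\xi_M$ form a spherical $2N$-design if the quadrature rule with weights $4\pi/M$ is exact up to degree $2N$. The associated hyperinterpolation operator is

$$
\mathcal L_Ng=\sum_{n\le N}\sum_{|k|\le n}\Big(\frac{4\pi}M\sum_{m=1}^Mg(\boldsymbol\xi_m)Y_n^k(\boldsymbol\xi_m)\Big)Y_n^k.
$$

We use two known results, taken from [18] and [15, Theorem 1.2], respectively.

**Theorem 2.2.** *i) For every $M\ge2$, the sphere can be partitioned into sets $\Omega_1,\dots,\Omega_M$ of area $4\pi/M$ and Euclidean diameter at most $7/\sqrt M$.*

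*ii) For every $t>1$ there is a constant $C$ such that $\|\mathcal L_Ng-g\|_{L^2}\le CN^{-t}\|g\|_{H^t}$ for all $N\ge1$, all spherical $2N$-designs and all $g\in H^t$.*

## 3 Deconvolution with an Arbitrary Symbol

### 3.1 Mollifiers and the minimax risk

Throughout this section, $s,S,\sigma>0$ are fixed and $\mathcal M\neq0$ satisfies (2.3). Since the data carry no information on the nullspace, we consider the class

$$
\mathcal B=\{f\in H^s:\ \|f\|_{H^s}\le S,\ \hat f(n,k)=0\text{ for }n\notin\mathcal N\}.
$$

Let the errors in (1.2) be independent and $N(0,\sigma^2)$-distributed. A *sampling strategy* chooses each $\boldsymbol\xi_m$ as a measurable function of $g_1,\dots,g_{m-1}$ and of an auxiliary random variable that is independent of the noise. An *estimator* $\tilde f$ is a measurable function of the data and this variable, with values in $L^2$. The minimax risk is

$$
R_M=\inf_{\text{strategies}}\ \inf_{\tilde f}\ \sup_{f\in\mathcal B}\mathbb E\|f-\tilde f\|_{L^2}^2.
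$$

For a polynomial mollifier $\psi$, define the kernel $\Psi$ by $\hat\Psi(n)=\hat\psi(n)/\hat{\mathcal M}(n)$ for $n\in\mathcal N$ and $\hat\Psi(n)=0$ otherwise. We write $\Psi_{\boldsymbol\xi}(\boldsymbol\eta)=\Psi(\boldsymbol\xi\cdot\boldsymbol\eta)$. The mollifier estimator with equal weights and its aliasing operator $A\colon H^s\to L^2$ are

$$
\mathcal E_\psi=\frac{4\pi}M\sum_{m=1}^Mg_m\Psi_{\boldsymbol\xi_m},\qquad
Af=\frac{4\pi}M\sum_{m=1}^M\mathcal Mf(\boldsymbol\xi_m)\Psi_{\boldsymbol\xi_m}-\Psi\star\mathcal Mf.
$$

We set $\tau=4\pi\sigma^2/M$, and

$$
w_n=\frac{2n+1}{\hat{\mathcal M}(n)^2}\quad(n\in\mathcal N),\qquad w_n=0\quad(n\notin\mathcal N).
$$

**Lemma 3.1.** *For any fixed nodes,*

$$
\sup_{f\in\mathcal B}\mathbb E\|f-\mathcal E_\psi\|_{L^2}^2\le S^2\Big(\sup_{n\in\mathcal N}\frac{|1-\hat\psi(n)|}{\nu^s}+\|A\|\Big)^2+\tau\sum_nw_n\hat\psi(n)^2.
$$

*Proof.* For $f\in\mathcal B$ we have $\Psi\star\mathcal Mf=\psi\star f$, so the bias is $f-\psi\star f-Af$. By (2.1), $\|\Psi_{\boldsymbol\xi}\|_{L^2}^2=\frac1{4\pi}\sum_nw_n\hat\psi(n)^2$ for every $\boldsymbol\xi$, which gives the variance. ∎

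We use the mollifiers $\psi_T$ with

$$
\hat\psi_T(n)=\big(1-(\nu/T)^s\big)_+,\qquad T>0.
$$

These are the mollifiers of [10, Definition 3.3] with $T=\tilde N+\frac12$. Put

$$
W(T)=\sum_{\nu<T}w_n,\qquad V(T)=\sum_nw_n\hat\psi_T(n)^2,\qquad U(T)=\sum_nw_n\nu^s(T^s-\nu^s)_+,
$$

and

$$
\rho(\tau)=\inf_{T>0}\big(S^2T^{-2s}+\tau V(T)\big). \tag{3.1}
$$

The next lemma is Pinsker's computation [17].

**Lemma 3.2.** *The infimum in (3.1) is attained at the unique solution $T=T_\tau$ of $\tau U(T)=S^2$. For $\tau\to0$ we have $T_\tau\to\infty$ and $\rho(\tau)\to0$. Moreover, with $\psi=\psi_{T_\tau}$,*

$$
\rho(\tau)=\tau\sum_nw_n\hat\psi(n),\qquad\hat\psi(n)\le\frac{S^2\lambda_n}{2\nu\tau}\quad(n\in\mathcal N). \tag{3.2}
$$

*Proof.* The function $U$ is finite and continuous. It vanishes up to $\min\mathcal N+\frac12$ and then increases strictly to infinity. Hence $T_\tau$ is well defined and tends to infinity. The expression in (3.1) is a convex function of $z=T^{-s}$ with derivative $2z(S^2-\tau U(T))$, so $T_\tau$ minimizes it. Fixing a large $T$ in (3.1) shows that $\rho(\tau)\to0$.

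For $T=T_\tau$, dividing $S^2=\tau U(T)$ by $T^{2s}$ gives $S^2T^{-2s}=\tau\sum_nw_n\hat\psi(n)(1-\hat\psi(n))$. This proves the formula for $\rho$. Keeping a single term of $U$ gives $S^2\ge\tau w_n\nu^{2s}\hat\psi(n)=2\nu\tau\hat\psi(n)/\lambda_n$. ∎

### 3.2 Lower Bounds

We use the van Trees method [8], which was applied to ellipsoids in [3]. By the addition theorem, the total information on each degree does not depend on where the samples are taken.

**Theorem 3.3.** *For every $M\ge1$,*

$$
R_M\ge\frac{\rho(\tau)}{1+10\,T_\tau^{-\min\{s,1/2\}}}.
$$

*Proof.* Write $T=T_\tau$ and $\psi=\psi_T$. For $n\in\mathcal N$ with $\nu<T$ put

$$
d=2n+1,\qquad a=2+\sqrt\nu,\qquad r_n^2=\frac{\tau w_n\hat\psi(n)}{1-\hat\psi(n)}.
$$

Draw the vectors $\vartheta_n=(\hat f(n,k))_k\in\mathbb R^d$ independently, with densities proportional to $(1-|\vartheta_n|^2/r_n^2)_+^a$, and set all other coefficients to zero. Since $\sum_n\nu^{2s}r_n^2=\tau U(T)=S^2$, the resulting function $f_\vartheta$ lies in $\mathcal B$. The joint density $\Pi$ is continuously differentiable and has compact support.

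Let $\nabla_n$ be the gradient in $\vartheta_n$. The variable $t=|\vartheta_n|^2/r_n^2$ has the distribution $\mathrm{Beta}(d/2,a+1)$, so

$$
\mathbb E|\nabla_n\log\Pi|^2=\frac{4a^2}{r_n^2}\,\mathbb E\frac t{(1-t)^2}=\frac{\kappa_nd^2}{r_n^2},\qquad\kappa_n=\frac a{a-1}\Big(1+\frac a\nu\Big).
$$

Because $\nu\ge\frac12$, we have $\sqrt\nu(\kappa_n-1)=2+\frac2{\sqrt\nu}\,\frac{2+\sqrt\nu}{1+\sqrt\nu}\le7$.

Fix a strategy and an estimator with finite maximum risk. By conditioning, we may assume that there is no auxiliary randomness. The data have the density $p_\vartheta(g)=\prod_m\varphi_\sigma(g_m-\mathcal Mf_\vartheta(\boldsymbol\xi_m))$, where $\varphi_\sigma$ is the noise density and $\boldsymbol\xi_m$ depends on $g_1,\dots,g_{m-1}$. Therefore

$$
\nabla_n\log p_\vartheta=\frac{\hat{\mathcal M}(n)}{\sigma^2}\sum_{m=1}^M\varepsilon_m\big(Y_n^k(\boldsymbol\xi_m)\big)_k.
$$

Given $\vartheta$, the summands are martingale differences. So this vector is centered, and (2.1) yields

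$$
\mathbb E|\nabla_n\log p_\vartheta|^2=\frac{Md\,\hat{\mathcal M}(n)^2}{4\pi\sigma^2}=\frac{d^2}{\tau w_n}.
$$

Let $\tilde\vartheta_n$ be the coefficient vector of the estimator. Integration by parts in $\vartheta_n$, for fixed data, gives

$$
\mathbb E\big[(\tilde\vartheta_n-\vartheta_n)\cdot\nabla_n\log(\Pi p_\vartheta)\big]=d.
$$

The two parts of the gradient are uncorrelated, so the Cauchy–Schwarz inequality implies

$$
\mathbb E|\tilde\vartheta_n-\vartheta_n|^2\ge\Big(\frac1{\tau w_n}+\frac{\kappa_n}{r_n^2}\Big)^{-1}=\frac{\tau w_n\hat\psi(n)}{1+(\kappa_n-1)(\nu/T)^s}.
$$

For $\frac12\le\nu<T$ we have $7\nu^{-1/2}(\nu/T)^s\le10\,T^{-\min\{s,1/2\}}$. Summing over $n$ and using (3.2) bounds the Bayes risk, and hence the maximum risk, as claimed. ∎

### 3.3 Upper Bounds

Small values of the symbol amplify the aliasing error, but they amplify the noise in the same way. We therefore compare these two errors directly, without estimating the inverse of $\mathcal M$. The nodes are found by stratified sampling, a device used for quadrature on the sphere in [5].

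**Theorem 3.4.** *Let $h_n=\min\{2,13\nu^2/M\}$, and define $e_M>0$ by*

$$
e_M^2=\frac{S^2}{4\pi\sigma^2}\Big(\Lambda\sup_n\min\Big\{h_n,\frac{S^2\nu\lambda_n}{\sigma^2}\Big\}+\sum_n(2n+1)\lambda_nh_n\Big).
$$

*Then $e_M\to0$, and for every $M\ge2$ there are fixed nodes for which $\psi=\psi_{T_\tau}$ satisfies*

$$
\sup_{f\in\mathcal B}\mathbb E\|f-\mathcal E_\psi\|_{L^2}^2\le(1+e_M)^2\rho(\tau).
$$

*Proof.* For each $n$ we have $h_n\to0$ as $M\to\infty$. By (2.3), $\nu\lambda_n\to0$ as $n\to\infty$, so the supremum tends to zero. The sum tends to zero by dominated convergence. In view of Lemma 3.1, it remains to find nodes with $S^2\|A\|^2\le e_M^2\rho(\tau)$.

Choose the $\boldsymbol\xi_m$ independently and uniformly in the sets $\Omega_m$ of Theorem 2.2. With the rank-one operators $Z_{\boldsymbol\xi}f=\langle f,k_{\boldsymbol\xi}\rangle_{H^s}\Psi_{\boldsymbol\xi}$ we have

$$
A=\frac{4\pi}M\sum_{m=1}^M(Z_{\boldsymbol\xi_m}-\mathbb EZ_{\boldsymbol\xi_m}).
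$$

By (2.4), the Hilbert–Schmidt inner product of $Z_{\boldsymbol\xi}$ and $Z_{\boldsymbol\eta}$ is $K(\boldsymbol\xi\cdot\boldsymbol\eta)G(\boldsymbol\xi\cdot\boldsymbol\eta)$, where $G=\frac1{4\pi}\sum_nw_n\hat\psi(n)^2P_n$. Let $\boldsymbol\xi_m'$ be an independent copy of $\boldsymbol\xi_m$ and $t_m=\boldsymbol\xi_m\cdot\boldsymbol\xi_m'$. Independence gives

$$
\mathbb E\|A\|_{\mathrm{HS}}^2=\Big(\frac{4\pi}M\Big)^2\sum_{m=1}^M\mathbb E\big[K(1)G(1)-K(t_m)G(t_m)\big].
$$

Since $K$ and $G$ are maximal at $1$, the bracket is at most $K(1)(G(1)-G(t_m))+G(1)(K(1)-K(t_m))$. By (2.2) we have $1-P_n(t_m)\le h_n$, and hence

$$
\mathbb E\|A\|_{\mathrm{HS}}^2\le\frac1M\Big(\Lambda\sum_nw_n\hat\psi(n)^2h_n+V(T_\tau)\sum_n(2n+1)\lambda_nh_n\Big).
$$

Now (3.2) shows that

$$
V(T_\tau)\le\sum_nw_n\hat\psi(n)=\frac{M\rho(\tau)}{4\pi\sigma^2},\qquad\hat\psi(n)h_n\le\min\Big\{h_n,\frac{S^2\nu\lambda_n}{\sigma^2}\Big\}\quad(n\in\mathcal N).
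$$

Thus $S^2\,\mathbb E\|A\|_{\mathrm{HS}}^2\le e_M^2\rho(\tau)$, and some realization of the nodes has the required property. ∎

By Markov's inequality, a random draw of the nodes achieves the bound $(1+\sqrt{e_M})^2\rho(\tau)$ with probability at least $1-e_M$. Under a one-sided bound on the symbol, spherical designs work as well.

**Theorem 3.5.** *Let $|\hat{\mathcal M}(n)|\lesssim\nu^{-\beta}$ with $s+\beta>1$, and let the nodes form spherical $2N$-designs with $M\lesssim N^2$. Let $\psi$ be the truncation of $\psi_{T_\tau}$ to the degrees $n\le N$. Then, for $N\to\infty$,*

$$
\sup_{f\in\mathcal B}\mathbb E\|f-\mathcal E_\psi\|_{L^2}^2\le(1+o(1))\rho(\tau).
$$

*Proof.* Put $t=s+\beta$ and $T=T_\tau$. For $n\in\mathcal N$ with $n>N$, (3.2) gives $\hat\psi_T(n)\lesssim MN^{-2t-1}\to0$, and therefore

$$
\nu^{-s}\le\frac{T^{-s}}{1-\hat\psi_T(n)}=(1+o(1))\,T^{-s}
$$

uniformly in $n$. So the supremum on the right of Lemma 3.1 is at most $(1+o(1))T^{-s}$. The variance is at most $\tau V(T)$.

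Since $\Psi$ has degree at most $N$, we have $Af=\Psi\star(\mathcal L_N\mathcal Mf-\mathcal Mf)$. Moreover, $\hat\Psi(n)^2\le V(T)\le\rho(\tau)/\tau$ for all $n$, and $\mathcal M\colon H^s\to H^t$ is bounded. Theorem 2.2 now yields $\|A\|^2\lesssim MN^{-2t}\rho(\tau)=o(\rho(\tau))$. ∎

### 3.4 Sharp asymptotics

Since $T_\tau\to\infty$, the three preceding theorems combine to give our main result.

**Theorem 3.6.** *Let $s,S,\sigma>0$, let the noise be Gaussian, and let $\mathcal M\ne0$ have any real symbol that satisfies (2.3). Then the minimax risk over $\mathcal B$, among all estimators and sampling strategies, satisfies*

$$
R_M\simeq\min_{T>0}\Bigg(\frac{S^2}{T^{2s}}+\frac{4\pi\sigma^2}M\sum_{n\in\mathcal N,\ \nu<T}\frac{2n+1}{\hat{\mathcal M}(n)^2}\Big(1-\Big(\frac\nu T\Big)^s\Big)^2\Bigg),\qquad M\to\infty.
$$

*It is attained asymptotically by the mollifier $\psi_{T_\tau}$ at the nodes of Theorem 3.4. Under the assumptions of Theorem 3.5, it is also attained by the truncated mollifier on spherical designs.*

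For fixed nodes, the risk of a linear estimator depends only on the mean and covariance of the noise. Among such estimators, the theorem therefore holds for every white noise, as in [10].

Next we determine when the risk follows a power law.

**Theorem 3.7.** *Under the assumptions of Theorem 3.6, let $\beta>-1$ and $\alpha>0$. Then $R_M\simeq\mathcal P_M(\beta,\alpha^2)$ if and only if*

$$
W(T)\simeq\frac{T^{2\beta+2}}{(\beta+1)\alpha^2},\qquad T\to\infty. \tag{3.3}
$$

*Proof.* Put $b=\beta+1$ and $r=s/(s+b)$. If (3.3) holds, dominated convergence gives

$$
V(T)=\int_0^1W(Tu)\,2su^{s-1}(1-u^s)\,\mathrm du\simeq C_1\alpha^{-2}T^{2b}.
$$

The minimum of $S^2T^{-2s}+\tau C_1\alpha^{-2}T^{2b}$ is $\mathcal P_M(\beta,\alpha^2)$. Both its minimizer and $T_\tau$ tend to infinity. Evaluating each of the two objective functions at the minimizer of the other shows that $\rho(\tau)\simeq\mathcal P_M(\beta,\alpha^2)$.

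Conversely, let $R_M\simeq\mathcal P_M(\beta,\alpha^2)$. As $\rho$ is monotone, there is $C>0$ with $\rho(\tau)\simeq C\tau^r$ for real $\tau\to0$. For every $z>0$, inserting $T_\tau$ into (3.1) gives

$$
\rho(z\tau)\le\rho(\tau)+(z-1)\tau V(T_\tau).
$$

Divide by $\rho(\tau)$, let $\tau\to0$, and then let $z\to1$ from either side. This yields $\tau V(T_\tau)/\rho(\tau)\to r$, so that $S^2T_\tau^{-2s}\simeq(1-r)C\tau^r$. Since $\tau=S^2/U(T_\tau)$, we obtain $U(T)\simeq C'T^{2s+2b}$ with $C'>0$.

The function $W_1(T)=\sum_{\nu<T}w_n\nu^s$ satisfies, for $z>1$,

$$
W_1(T)\le\frac{U(zT)-U(T)}{(z^s-1)T^s}\le W_1(zT).
$$

Letting $T\to\infty$ and then $z\to1$, we find $W_1(T)\simeq C''T^{s+2b}$ with $C''>0$. Consequently,

$$
W(T)=T^{-s}W_1(T)+s\int_0^Tu^{-s-1}W_1(u)\,\mathrm du
$$

is asymptotic to a positive multiple of $T^{2b}$. The first part of the proof identifies this multiple. ∎

The Funk–Radon transform $\mathcal T^0_{\pi/2}$ and the cosine transform $\mathcal Cf(\boldsymbol\xi)=\int_{\mathbb S^2}|\boldsymbol\xi\cdot\boldsymbol\eta|f(\boldsymbol\eta)\,\mathrm d\boldsymbol\eta$ annihilate exactly the odd degrees. On the even degrees, the moduli of their symbols are asymptotic to $\sqrt{2/\pi}\,\nu^{-1/2}$ and $4\sqrt{2\pi}\,\nu^{-5/2}$, respectively [10, Lemma 2.2]. This gives the following corollary.

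**Corollary 3.8.** *For even functions, the Funk–Radon transform has $R_M\simeq\mathcal P_M(\frac12,\frac4\pi)$ for all $s>\frac12$. The cosine transform has $R_M\simeq\mathcal P_M(\frac52,64\pi)$ for all $s>0$. In both cases the risk is attained asymptotically on the designs of Theorem 3.5.*

The corresponding ranges in [10, Corollary 3.11] are $s>\frac32$ and $s>(\sqrt{65}-3)/4$. For $s\le\frac12$, the samples of the Funk–Radon transform are unbounded functionals by (2.3).

## 4 Circles and Caps

From now on $\mathcal M=\mathcal T^\ell_\theta$, where **$s>\frac12$ if $\ell=0$, and $s>0$ if $\ell=1$**. The quantities $x,y,c,\alpha,\beta,\phi_n$ are those of Lemma 2.1. Since $s+\beta>1$, Theorems 3.5–3.7 apply for every radius. As before, $R_M$ refers to functions orthogonal to the nullspace.

Let $\|z\|_{\mathbb Z}$ be the distance from $z$ to the nearest integer. Lemma 2.1 shows that

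$$
w_n\simeq\frac{2\nu^{2\beta+1}}{\alpha^2\sin^2\pi\phi_n}\qquad\text{along every sequence of degrees with }\nu^2\|\phi_n\|_{\mathbb Z}\to\infty. \tag{4.1}
$$

### 4.1 Rational radii

**Theorem 4.1.** *Let $\theta/\pi=p/q$ in lowest terms. Then*

$$
R_M\simeq\begin{cases}
\mathcal P_M(\beta,\ 2\alpha^2),&q=2,\\
\mathcal P_M(\beta,\ \alpha^2/(2q)),&q\text{ odd},\\
\mathcal P_M(\beta,\ \alpha^2/q),&q\equiv0\pmod4,\\
\mathcal P_M(\beta+1,\ q\pi^2c^2\alpha^2),&q\equiv2\pmod4,\ q>2.
\end{cases}
$$

*Proof.* Put $z=p/(2q)+y$. Modulo one, the sequence $\nu x+y$ has period $q$ and runs through the points $z+j/q$, $0\le j<q$. Since $y=\pm\frac14$, the number $\sin^2\pi qz$ equals $\frac12$ for odd $q$, equals $1$ for $q\equiv0\pmod 4$, and equals $0$ for $q\equiv2\pmod4$.

In the first two cases none of these points is an integer, and

$$
\frac1q\sum_{j=0}^{q-1}\frac1{\sin^2\pi(z+j/q)}=\frac q{\sin^2\pi qz}.
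$$

By (4.1), condition (3.3) holds with $\alpha^2/(2q)$ and $\alpha^2/q$, respectively, in place of $\alpha^2$.

If $q\equiv2\pmod4$, then $\nu x+y$ is an integer for exactly one residue class of $n$ modulo $q$. For $q>2$ we have $c\ne0$, so on this class $w_n\simeq2\nu^{2\beta+3}/(\pi c\alpha)^2$. The other classes contribute $\mathcal O(T^{2\beta+2})$ to $W(T)$. Hence

$$
W(T)\simeq\frac{T^{2\beta+4}}{(\beta+2)\,q\pi^2c^2\alpha^2}.
$$

For $q=2$, the symbol vanishes for all $n\ge1$ in the exceptional class, by (2.5) and parity. On the other class $\sin^2\pi\phi_n=1$. In all cases the claim follows from Theorem 3.7. ∎

### 4.2 Irrational radii

Put $\mu=2\beta+3$. The following lemma adapts the block argument of [11, Lemma 1] to the phase $\phi_n$.

**Lemma 4.2.** *Let $x$ be irrational. There is a constant $C$ with the following property. Let $q\ge C$ be the denominator of a convergent of $x$, and let $B$ consist of $q$ consecutive integers $n\ge q$. Then there is $B'\subset B$ with $|B\setminus B'|\le C$ and*

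$$
\frac{q^2}C\le\max_{n\in B'}\frac{w_n}{\nu^{\mu-2}}\le\sum_{n\in B'}\frac{w_n}{\nu^{\mu-2}}\le Cq^2.
$$

*Proof.* Let $p/q$ be the convergent, $n_0=\min B$ and $c_0=1+|c|$. The points $\zeta_n=\phi_{n_0}+(n-n_0)p/q$, $n\in B$, are equally spaced modulo one. Since $|x-p/q|<q^{-2}$, we have $|\phi_n-\zeta_n|\le c_0/q$.

Let $B'=\{n\in B:\|\zeta_n\|_{\mathbb Z}\ge2c_0/q\}$, so that $|B\setminus B'|\le4c_0+1$. On $B'$ we have

$$
\frac1\nu\le\frac12\|\zeta_n\|_{\mathbb Z}\le\|\phi_n\|_{\mathbb Z}\le\frac32\|\zeta_n\|_{\mathbb Z}.
$$

For large $q$, (4.1) shows that $w_n\nu^{2-\mu}$ lies between two constant multiples of $\|\zeta_n\|_{\mathbb Z}^{-2}$. By the equal spacing, the sum of these numbers over $B'$ is $\mathcal O(q^2)$, and the largest is at least $q^2/(2c_0+1)^2$. ∎

**Theorem 4.3.** *If $\theta/\pi$ is irrational, there is no $r\in\mathbb R$ for which $M^rR_M$ converges to a positive finite limit.*

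*Proof.* We have $R_M\to0$. Lemma 4.2 gives $\sum_nw_n=\infty$, so $MR_M\to\infty$ by (3.2). It remains to exclude $0<r<1$.

If such a limit existed, Theorem 3.7 would give $W(T)\simeq C_0T^{2b}$ with $C_0,b>0$. Then $w_n=W(n+1)-W(n)=o(n^{2b})$, and the blocks $B=\{q,\dots,2q-1\}$ would satisfy

$$
\max_{n\in B}w_n=o\Big(\sum_{n\in B}w_n\Big),\qquad q\to\infty.
$$

Along the denominators of the convergents, however, Lemma 4.2 gives $\sum_Bw_n\lesssim\max_Bw_n+q^\mu\lesssim\max_Bw_n$. This is a contradiction. ∎

We now describe what replaces the constant. Let

$$
L_0=\mathbb Z^2+(\tfrac12,y),\qquad X=\{gL_0:g\in\mathrm{SL}_2(\mathbb R)\}.
$$

The stabilizer $\Gamma$ of $L_0$ is a subgroup of $\mathrm{SL}_2(\mathbb Z)$ that contains the principal congruence subgroup of level four. Hence $X\cong\mathrm{SL}_2(\mathbb R)/\Gamma$ carries an invariant probability measure. Put

$$
L_x=\{(a,b+ax):(a,b)\in L_0\},\qquad D_T=\operatorname{diag}(T^{-1},T).
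$$

For $L\in X$ we define

$$
\Phi_c(L)=\inf_{t>0}\Bigg(t^{-2s}+\sum_{(u,v)\in L,\ 0<u<t}\frac{u^\mu\,(1-(u/t)^s)^2}{(uv+c)^2}\Bigg). \tag{4.2}
$$

Here and below, terms with $uv+c=0$ are omitted. The sum is nondecreasing in $t$ and positive for large $t$, so $\Phi_c(L)\in(0,\infty]$. Finally, let

$$
\Theta_M=\Big(\frac{\pi\alpha^2S^2M}{8\sigma^2}\Big)^{\frac1{2s+\mu}},\qquad\gamma=\frac s{s+\beta+3/2},
$$

so that $\Theta_M^{-2s}$ is a constant multiple of $M^{-\gamma}$.

**Theorem 4.4.** *Assume that*

$$
\nu^2\|\phi_n\|_{\mathbb Z}\to\infty,\qquad n\to\infty. \tag{4.3}
$$

*Then*

$$
R_M\simeq S^2\,\Theta_M^{-2s}\,\Phi_c(D_{\Theta_M}L_x). \tag{4.4}
$$

*Proof.* Define the finite numbers

$$
w_n^*=\frac2{\pi^2\alpha^2}\sum_{v:\,(\nu,v)\in L_x}\frac{\nu^\mu}{(\nu v+c)^2}.
$$

In this sum, $(\nu v+c)/\nu$ runs through $\phi_n+\mathbb Z$. The identity $\sum_{k\in\mathbb Z}(z+k)^{-2}=\pi^2/\sin^2\pi z$ gives

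$$
w_n^*=\frac{2\nu^{\mu-2}}{\alpha^2\sin^2\pi\phi_n}\qquad\text{if }\phi_n\notin\mathbb Z. \tag{4.5}
$$

Thus $w_n^*\simeq w_n$ by (4.1).

Let $V^*$ and $\rho^*$ be formed with $w_n^*$ in place of $w_n$. For every $\eta\in(0,1)$ there is $C_\eta$ such that $|V^*(T)-V(T)|\le\eta V(T)+C_\eta$ for all $T$. It follows that $|\rho^*(\tau)-\rho(\tau)|\le\eta\rho(\tau)+C_\eta\tau$. Since $\sum_nw_n=\infty$, (3.2) gives $\tau=o(\rho(\tau))$. Hence $R_M\simeq\rho^*(\tau)$.

Now substitute $T=\Theta_Mt$ in the definition of $\rho^*$. The map $D_{\Theta_M}$ preserves the product $uv$, and $2\tau\Theta_M^\mu/(\pi\alpha)^2=S^2\Theta_M^{-2s}$. So $\rho^*(\tau)$ equals the right side of (4.4). ∎

We shall see that (4.3) holds for almost every $\theta$. To analyze (4.4), we separate the points with small $u$. For $\delta>0$, let $\Phi_c^\delta$ be defined by (4.2) with each summand multiplied by $\min\{1,(2u/\delta-1)_+\}$. Then $\Phi_c^\delta$ is finite, and

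$$
\Phi_c^\delta\le\Phi_c\le\Phi_c^\delta+\Delta_c^\delta,\qquad\text{where }\Delta_c^\delta(L)=\sum_{(u,v)\in L,\ 0<u<\delta}\frac{u^\mu}{(uv+c)^2}. \tag{4.6}
$$

**Lemma 4.5.** *As a function of $(c,L)\in\mathbb R\times X$, $\Delta_c^\delta(L)$ is lower semicontinuous. The function $\Phi_c^\delta(L)$ is continuous at every $(c,L)$ such that $uv+c\ne0$ on $L$.*

*Proof.* Write $L=gL_0$ and index the summands by the points of $L_0$. Each summand of $\Delta_c^\delta$ is positive and continuous on an open set of pairs $(c,g)$, and zero elsewhere. This proves the first claim.

The sum in $\Phi_c^\delta$ vanishes for $t\le\delta/2$ and is nondecreasing in $t$. Restricting the infimum to $[\delta/2,t_0]$ therefore changes it by at most $t_0^{-2s}$, uniformly in $(c,L)$.

Fix $t_0$. Locally uniformly in $g$, every unit square contains a bounded number of points of $gL_0$. Hence the points with $\delta/2\le u\le t_0$ and $|v|>v_0$ contribute $\mathcal O(1/v_0)$ for large $v_0$, locally uniformly in $(c,g)$. The remaining summands come from a fixed finite subset of $L_0$, and they are jointly continuous in $(c,g,t)$ near the given pair. So the restricted infimum is continuous at that pair, and we let $t_0\to\infty$. ∎

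**Theorem 4.6.** *Let $x=\theta/\pi$ be a quadratic irrational with conjugate $x'$, and assume that*

$$
(b+ax)(b+ax')\ne c\,(x-x')\qquad\text{for all }(a,b)\in L_0. \tag{4.7}
$$

*Then $R_M\simeq S^2\Theta_M^{-2s}F(\log\Theta_M)$, where $F$ is positive, continuous, periodic and not constant.*

*Proof.* Put $\kappa=1/(x'-x)$ and

$$
L'=\{(u+\kappa v,v):(u,v)\in L_x\}=\{(\kappa(b+ax'),\ b+ax):(a,b)\in L_0\}.
$$

The left side of (4.7) is rational with bounded denominator. Hence there is $\eta>0$ with $|uv+c|\ge\eta$ on $L'$.

The multiplier ring of the module $\mathfrak a=\mathbb Z+\mathbb Zx$ is a real quadratic order, so it contains a unit $\omega>1$ of norm one. After passing to a power, $\omega$ acts trivially on the finite group $\frac14\mathfrak a/\mathfrak a$. Then $D_\omega L'=L'$. The sum of $(uv+c)^{-2}$ over the points of $L'$ with $\omega^j\le u<\omega^{j+1}$ is therefore finite and independent of $j\in\mathbb Z$. Summing a geometric series gives

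$$
\Delta_c^\delta(D_TL')\lesssim\delta^\mu\qquad\text{for all }T,\delta>0. \tag{4.8}
$$

On $L_x$ we have $|uv+c|\ge\eta-|\kappa|v^2$. If $\|\phi_n\|_{\mathbb Z}\le1/\nu$, the point $(\nu,v)\in L_x$ with $|v+c/\nu|=\|\phi_n\|_{\mathbb Z}$ has $v=\mathcal O(1/\nu)$. It follows that $\|\phi_n\|_{\mathbb Z}\gtrsim1/\nu$ for all large $n$. Thus (4.3) holds and $w_n\lesssim\nu^\mu$.

The denominators $q_j$ of the convergents of $x$ have bounded ratios $q_{j+1}/q_j$. Covering $[q_j,q_{j+1})$ by a bounded number of blocks, we deduce from Lemma 4.2 that $\sum_{q_j\le n<q_{j+1}}w_n\lesssim q_j^\mu$. Since $q_{j+2}\ge2q_j$, this gives $W(T)\lesssim T^\mu$. The same bound holds for the weights $w_n^*$, so (4.8) is also valid for $L_x$.

By (4.6), (4.8) and Lemma 4.5, the positive function $F(\log T)=\Phi_c(D_TL')$ is a uniform limit of continuous functions with period $\log\omega$. Moreover,

$$
D_TL_x=\begin{pmatrix}1&-\kappa T^{-2}\\0&1\end{pmatrix}D_TL',
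$$

and $\Phi_c^\delta$ is continuous at every point of the compact orbit $\{D_TL':T>0\}$. Hence $\Phi_c^\delta(D_TL_x)-\Phi_c^\delta(D_TL')\to0$ for $T\to\infty$. Letting $\delta\to0$ gives $\Phi_c(D_TL_x)-F(\log T)\to0$, and Theorem 4.4 applies. By Theorem 4.3, $F$ is not constant. ∎

For example, let $\theta=\pi/\sqrt2$. Sixteen times the left side of (4.7) is an integer. Sixteen times the right side is $0.68\ldots$ for circles and $-2.05\ldots$ for caps. So the theorem applies to both operators.

### 4.3 Typical radii

We need the equidistribution of expanding horocycles on $\mathrm{SL}_2(\mathbb R)/\Gamma$ in the following form; see [16, Section 5].

**Theorem 4.7.** *Let $x$ be a real random variable with a Lebesgue density. For $T\to\infty$, the pair $(x,D_TL_x)$ converges in distribution to $(x,L)$, where $L$ is independent of $x$ and has the invariant distribution on $X$.*

**Theorem 4.8.** *i) For almost every $\theta\in(0,\pi)$, formula (4.4) holds, and for every $\eta>0$ and all large $M$,*

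$$
(\log M)^{-\gamma-\eta}\lesssim M^\gamma R_M\lesssim(\log M)^{2\gamma+\eta}.
$$

*ii) Let $\theta$ be random with a Lebesgue density on $(0,\pi)$, and let $L$ be as in Theorem 4.7. Then*

$$
S^{-2}\Theta_M^{2s}R_M\longrightarrow\Phi_{c(\theta)}(L)\qquad\text{in distribution.}
$$

*The limit is almost surely positive and finite, and its distribution has unbounded support.*

In ii), $R_M$ is the minimax risk for the known radius $\theta$. The convergence may be read in terms of outer probability. Indeed, Theorems 3.3 and 3.4 enclose $R_M/\rho(\tau)$ between two measurable functions of $\theta$ that tend to one.

*Proof.* We begin with two estimates for the Lebesgue measure. Let $J\subset(0,1)$ be a compact interval, and choose $n_0$ such that $\nu/2\le\partial_x\phi_n\le2\nu$ on $J$ for $n\ge n_0$. For such $n$ and $\eta\le\frac12$, the range of $\phi_n$ meets at most $2\nu+2$ of the intervals $[k-\eta,k+\eta]$, $k\in\mathbb Z$. Each preimage has length at most $4\eta/\nu$. Hence

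$$
|\{x\in J:\|\phi_n\|_{\mathbb Z}\le\eta\}|\le24\eta\qquad\text{for all }\eta>0. \tag{4.9}
$$

Integration gives $\int_J\min\{\|\phi_n\|_{\mathbb Z}^{-2},zT^2\}\,\mathrm dx\le48T\sqrt z$ for $z,T>0$. Let

$$
Q(T)=\sum_{n\ge n_0,\ \nu<T}\|\phi_n\|_{\mathbb Z}^{-2}.
$$

This sum has at most $2T$ terms. If it exceeds $zT^2$, then the sum of the truncated terms is at least $zT^2$. Markov's inequality therefore yields

$$
|\{x\in J:Q(T)>zT^2\}|\le96\,z^{-1/2}. \tag{4.10}
$$

i) By (4.9), (4.10) and the Borel–Cantelli lemma, almost every $x\in J$ satisfies $\|\phi_n\|_{\mathbb Z}>\nu^{-3/2}$ for large $n$ and $Q(2^j)\le4^jj^{2+\eta}$ for large $j$. Thus (4.3) holds, and (4.1) gives $W(T)\lesssim T^\mu(\log T)^{2+\eta}$.

For almost every $x$, the denominators of the convergents satisfy $q_{j+1}\le q_j(\log q_j)^{1+\eta}$ for large $j$; see [12] or [11, (28)]. Let $q$ be the largest denominator with $q\le T/8$. Then $q\gtrsim T(\log T)^{-1-\eta}$, and $[T/2,T-1]$ contains at least $T/(4q)$ disjoint blocks of $q$ consecutive integers. Lemma 4.2 gives

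$$
W(T)\gtrsim T^{\mu-1}q\gtrsim T^\mu(\log T)^{-1-\eta}.
$$

By distinguishing whether $T_\tau\le2T$, we obtain for every $T>0$

$$
\min\{S^2(2T)^{-2s},\ (1-2^{-s})^2\tau W(T)\}\le\rho(\tau)\le S^2T^{-2s}+\tau W(T).
$$

Choose $T^{2s+\mu}=M(\log M)^{1+\eta}$ on the left and $T^{2s+\mu}=M(\log M)^{-2-\eta}$ on the right. Since $\gamma<1$, this proves i).

ii) By i), it suffices to consider $\Phi_c(D_{\Theta_M}L_x)$. Write $\Theta_M=a(x)T$, where $T=M^{1/(2s+\mu)}$ and $a$ is positive and continuous. Theorem 4.7 and the invariance of the distribution of $L$ show that $(c,D_{\Theta_M}L_x)$ converges in distribution to $(c,L)$.

Since $L_0$ is countable and does not contain the origin, almost surely $uv+c\ne0$ on $L$. By Lemma 4.5 and the continuous mapping theorem,

$$
\Phi_c^\delta(D_{\Theta_M}L_x)\to\Phi_c^\delta(L)\qquad\text{in distribution, for every }\delta>0. \tag{4.11}
$$

Put $T'=\delta T\max_Ja$. By (4.5), almost every $x\in J$ satisfies

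$$
\Delta_c^\delta(D_{\Theta_M}L_x)\le C_J\,\delta^\mu\,\frac{Q(T')}{T'^2}+o(1),\qquad M\to\infty,
$$

where the last term accounts for the degrees $n<n_0$. We apply (4.10), use the absolute continuity of the law of $x$, and let $J$ exhaust $(0,1)$. This gives

$$
\lim_{\delta\to0}\limsup_{M\to\infty}\mathbb P\big(\Delta_c^\delta(D_{\Theta_M}L_x)>\eta\big)=0\qquad\text{for every }\eta>0. \tag{4.12}
$$

By lower semicontinuity and the portmanteau theorem, also $\mathbb P(\Delta_c^\delta(L)>\eta)\to0$ for $\delta\to0$. In view of (4.6), $\Phi_c(L)$ is almost surely finite and is the limit in probability of $\Phi_c^\delta(L)$. The asserted convergence now follows from (4.6), (4.11), (4.12) and the approximation theorem for weak convergence [4, Theorem 3.2].

Finally, fix $c$ and $\eta>0$. The elements of $X$ that contain a point with

$$
\eta/2<u<\eta,\qquad0<|uv+c|<\eta^{s+\mu/2}
$$

form a nonempty open set, which has positive measure. Distinguishing $t\le2\eta$ from $t>2\eta$ in (4.2), we find on this set

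$$
\Phi_c\ge\min\{4^{-s},\ 2^{-\mu}(1-2^{-s})^2\}\,\eta^{-2s}.
$$

As $\eta$ is arbitrary, the limit distribution has unbounded support. ∎
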